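\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\B}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\val}{\mathrm{val}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cav}{\mathrm{Cav}}
\newcommand{\Z}{\mathrm Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[Slow convergence with one finite action set]
{Slow convergence in repeated games of incomplete information where one player
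has finitely many actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $N$-stage zero-sum games with incomplete information on one side,
bounded payoffs, and a non-degenerate prior $\rho$ on a countable set of states.
F.~Sandomirskiy proved that the worst exponent of convergence of their values is
$-\frac12+\eps^*(\rho)$, where $\eps^*(\rho)\in[0,\frac12]$ measures the tails of
$\rho$. In his extremal game both players have countably many actions. If both
action sets are finite, the worst exponent is $-\frac12$.

We show that his formula stays true when the supremum is restricted to games in
which a prescribed player, either one, has finitely many actions. With $m$ actions
for this player and countably many for the opponent, the exponent drops by at most
$9\sqrt{(\ln m)/m}$, and for some priors it drops by at least $1/(m+1)$. If the
uninformed player has two actions, the error term is $O(N^{-1/2})$ for every
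prior. If the informed player has two actions, an exponent greater than
$-\frac12$ is possible exactly when $\eps^*(\rho)>0$.

The games behind the main result are built from random monotone vector fields
on a simplex of fixed dimension.
\end{abstract}

\maketitle

\section{Introduction}\label{sect_intro}

In the model of R.~Aumann and M.~Maschler~\cite{AM}, a zero-sum game is repeated
$N$ times. Its payoffs depend on a state $k\in K$, which is drawn once from a
prior $\rho$ and shown to Player~1 only. The value of this game $\Gamma_N(\rho)$
tends to a limit as $N\to\infty$. The difference between the value and its limit
is the error term $\err[\Gamma_N(\rho)]$. For finite $K$ it is $O(N^{-1/2})$, and
an example of S.~Zamir~\cite{Zamir} with two states and two actions of each player
has exactly this order. For games with finite $K$ and infinite action sets we
refer to F.~Gensbittel~\cite{Gensbittel}.

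Large sets of states were studied by A.~Neyman~\cite{Neyman}, who bounded the
error term through the entropy of $\rho$, and by F.~Sandomirskiy~\cite{S}. Let $K$
be countable, and put
\[
\Z_\eps(\rho)=\sum_{k\in K}\rho(\{k\})
\Big[\ln\frac1{\rho(\{k\})}\Big]^{\frac12-\eps},
\qquad
\eps^*(\rho)=\inf\big\{\eps\in[0,\tfrac12]\mid \Z_\eps(\rho)<\infty\big\}.
\]
The main theorem of~\cite{S} says that for non-degenerate $\rho$
\begin{equation}\label{eq_old}
\alpha_\G(\rho)=\alpha_\Psi(\rho)-1=-\frac12+\eps^*(\rho).
\end{equation}
Here $\alpha_\G(\rho)$ is the worst exponent of the error term over games with
bounded payoffs and countable action sets, and $\alpha_\Psi(\rho)$ is the growth
exponent of the maximal variation of beliefs.

The game which gives the lower bound in~\eqref{eq_old} needs infinitely many
actions on both sides. Player~1 names a finite set of states, and Player~2
prepares a separate reply to each set that may be named. Some infinity of actions
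is unavoidable: by a bound announced in~\cite[Section~4.4]{Neyman}, the exponent
is at most $-\frac12$ when both action sets are finite (see also
Remark~\ref{rem_both}). As far as we know, it has remained open what happens when
only one of them is finite.

We prove that one infinite action set is enough, and that it may belong to either
player. Let $\alpha^I_m(\rho)$ and $\alpha^J_m(\rho)$ be the worst exponents over
games in which Player~1, respectively Player~2, has at most $m$ actions. Our main
result strengthens~\eqref{eq_old} to
\begin{equation}\label{eq_new}
\sup_m\alpha^I_m(\rho)=\sup_m\alpha^J_m(\rho)
=\alpha_\G(\rho)=-\frac12+\eps^*(\rho).
\end{equation}
Both suprema are approached at the rate $\sqrt{(\ln m)/m}$ or faster, uniformly in
$\rho$. We also bound the error term from above in terms of $m$ alone. These
bounds show that no fixed $m$ serves all priors. Finally, the two players turn out
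to behave differently for $m=2$. We always have $\alpha^J_2(\rho)=-\frac12$,
whereas $\alpha_2^I(\rho)>-\frac12$ whenever $\eps^*(\rho)>0$.

Several ideas come from the theory of calibrated forecasting, which goes back to
D.~Foster and R.~Vohra~\cite{FV}. Our upper bound for finitely many actions of
Player~1 adapts the derivation of approachability from calibration (see
V.~Perchet~\cite{Perchet}). The two-action example uses the iterated binary search
by which M.~Qiao and G.~Valiant~\cite{QV} obtained a calibration error of order
larger than $\sqrt N$; see also~\cite{DDFGKO}. Traversals of randomly labelled
trees, as in Section~\ref{sect_fields}, appear in lower bounds for swap
regret~\cite{DDFG,PR} and for calibration in high dimension~\cite{Peng,FGMS}. We
cannot quote these lower bounds directly. A calibration error corresponds to a
test selected after the forecasts are made. In our games the test is fixed by the
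state before the play, and it has to fit into the tail of a given prior. Making
the test a monotone vector field also lets us exchange the roles of the players.

\section{Repeated games and their error terms: main definitions}
\label{sect_definitions}

Throughout the paper $\Gamma=(K,I,J,A)$ consists of at most countable sets $K$,
$I$, $J$ and a function $A\colon K\times I\times J\to\R$ with
$\|A\|_\infty=\sup|A^k_{i,j}|<\infty$. We write $\Delta(X)$ for the set of
probability distributions on $X$. A distribution is non-degenerate if it is not a
point mass.

In the game $\Gamma_N(\rho)$ a state $k$ with law $\rho\in\Delta(K)$ is observed by
Player~1. At stages $n=1,\dots,N$ the players simultaneously choose $i_n\in I$ and
$j_n\in J$. After each stage both observe the actions, but not the payoff. They use
behavioral strategies. Player~1 maximizes, and Player~2 minimizes, the expectation
of $\frac1N\sum_{n=1}^NA^k_{i_n,j_n}$.

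For $q\in\Delta(K)$, $x\in\Delta(I)$ and $y\in\Delta(J)$, let $A^q(x,y)$ be the
mean of $A$ under $q\otimes x\otimes y$. The one-shot game with payoff $A^q$ is
called non-revealing, and its value is denoted by $u(q)$. Let $\cav[u](\rho)$ be
the supremum of $\sum_s\lambda_su(q_s)$ over finite convex combinations
$\sum_s\lambda_sq_s=\rho$. As in~\cite{S}, $\G(K)$ is the class of those $\Gamma$
for which all the games $\Gamma_N(\rho)$ and all the non-revealing games have
values. For such $\Gamma$ we put
\[
\err[\Gamma_N(\rho)]=\val[\Gamma_N(\rho)]-\cav[u](\rho),
\qquad
\alpha(\Gamma,\rho)=\limsup_{N\to\infty}\frac{\ln\err[\Gamma_N(\rho)]}{\ln N}.
\]

\subsection{The worst exponent over all games}
The maximal variation $\Psi_N(\rho)$ is the supremum of
$\E\sum_{n=1}^N\|\mu_n-\mu_{n-1}\|_1$ over $\Delta(K)$-valued martingales with
$\mu_0=\rho$. The inequality of R.~Aumann and M.~Maschler reads
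\[
0\le\err[\Gamma_N(\rho)]\le\|A\|_\infty\Psi_N(\rho)/N,
\]
and its right-hand side tends to zero (see~\cite{S} for countable $K$). Define
\[
\alpha_\Psi(\rho)=\limsup_{N\to\infty}\frac{\ln\Psi_N(\rho)}{\ln N},
\qquad
\alpha_\G(\rho)=\sup_{\Gamma\in\G(K)}\alpha(\Gamma,\rho).
\]

\begin{theorem}[F.~Sandomirskiy~\cite{S}]\label{th_S}
Identity~\eqref{eq_old} holds for every non-degenerate $\rho\in\Delta(K)$.
\end{theorem}

We shall also use S.~Zamir's example~\cite{Zamir}. It has two states and
$\#I=\#J=2$. Its error term is at least $C/\sqrt N$ for every non-degenerate prior,
where $C>0$ depends on the prior. By dividing $K$ into two sets of positive
probability, we get for every non-degenerate $\rho\in\Delta(K)$ a game with
$\#I=\#J=2$ and $\alpha(\Gamma,\rho)\ge-\frac12$.

\subsection{Games with one finite action set}
By the minimax theorem we mean the following result of H.~Kneser~\cite{Kneser}.
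Let $G$ be a real function on a product of two convex sets, affine in each
variable. If one of the sets is compact and $G$ is continuous in the corresponding
variable, then $\sup\inf G=\inf\sup G$.

\begin{lemma}\label{lm_value}
If $I$ or $J$ is finite, then $\Gamma\in\G(K)$.
\end{lemma}

\begin{proof}
First restrict the strategies. Let Player~1 draw the whole sequence
$\mathbf i=(i_1,\dots,i_N)$ from a law $\pi^k\in\Delta(I^N)$. Let Player~2 draw
$j_n$ from a law $\tau(i_1,\dots,i_{n-1})\in\Delta(J)$. The payoff
\[
G(\pi,\tau)=\sum_{k}\rho(\{k\})\sum_{\mathbf i}\pi^k(\mathbf i)\,
\frac1N\sum_{n=1}^NA^k\big(i_n,\tau(i_1,\dots,i_{n-1})\big)
\]
is affine in $\pi$ and in $\tau$. The restricted strategies of the player with
finitely many actions form a product of finite-dimensional simplices. This product
is compact, and $G$ is continuous on it because the series converges uniformly.
So the restricted game has a value.

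Against $\pi$, an arbitrary strategy of Player~2 yields $G(\pi,\tau)$, where
$\tau(i_1,\dots,i_{n-1})$ is the law of $j_n$ when Player~1 plays
$i_1,\dots,i_{n-1}$. Against a restricted $\tau$, an arbitrary strategy of Player~1
yields $G(\pi,\tau)$, where $\pi^k$ is the resulting law of $\mathbf i$ in state
$k$. Hence $\Gamma_N(\rho)$ has the same value. A non-revealing game is the special
case of one state and one stage.
\end{proof}

For $m\ge2$ we can therefore define
\[
\alpha^I_m(\rho)=\sup_{\Gamma:\ \#I\le m}\alpha(\Gamma,\rho),
\qquad
\alpha^J_m(\rho)=\sup_{\Gamma:\ \#J\le m}\alpha(\Gamma,\rho).
\]
The other action set may be countably infinite. For non-degenerate $\rho$ both
exponents lie between $-\frac12$ and $\alpha_\G(\rho)$.

\section{The results}\label{sect_results}

\subsection{Finitely many actions}

\begin{theorem}\label{th_main}
Let $K$ be countable, let $\rho\in\Delta(K)$ be non-degenerate, and let $m\ge2$.
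Then each of the numbers $\alpha=\alpha^I_m(\rho)$ and $\alpha=\alpha^J_m(\rho)$
satisfies
\begin{equation}\label{eq_main}
-\frac12+\eps^*(\rho)-9\sqrt{\frac{\ln m}{m}}\ \le\ \alpha\ \le\
-\frac12+\eps^*(\rho).
\end{equation}
In particular, identity~\eqref{eq_new} holds.
\end{theorem}

The upper bound is contained in Theorem~\ref{th_S}. The lower bound is proved in
Section~\ref{sect_anomalous} without using that theorem. The games constructed
there depend on $\rho$ but not on $N$.

The correction term in~\eqref{eq_main} cannot be dropped, because one finite action
set already forces a polynomial rate of convergence.

\begin{theorem}\label{th_upper}
Let $K$ be countable, $\rho\in\Delta(K)$, $N\in\N$, and $m\ge2$. Then
\begin{align}
\err[\Gamma_N(\rho)]&\le3\,\|A\|_\infty\,N^{-\frac1m}
&&\text{if }\ \#J\le m,\label{eq_upper_J}\\
\err[\Gamma_N(\rho)]&\le13\,\|A\|_\infty\,N^{-\frac1{m+1}}
&&\text{if }\ \#I\le m.\label{eq_upper_I}
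\end{align}
\end{theorem}

This theorem is proved in Section~\ref{sect_upper}. To compare the two results,
take $K=\N$ and $\rho(\{k\})$ of the order of $1/(k\ln k\,(\ln\ln k)^2)$. Then
$\eps^*(\rho)=\frac12$, and both $\alpha^I_m(\rho)$ and $\alpha^J_m(\rho)$ lie
between $-9\sqrt{(\ln m)/m}$ and $-1/(m+1)$. For this prior the suprema over $m$
in~\eqref{eq_new} are not attained.

\subsection{Two actions}

\begin{theorem}\label{th_two}
Let $K$ be countable, and let $\rho\in\Delta(K)$ be non-degenerate. Then
$\alpha^J_2(\rho)=-\frac12$, while
\[
\alpha^I_2(\rho)>-\frac12\quad\Longleftrightarrow\quad\eps^*(\rho)>0.
\]
More precisely, for every integer $b\ge2$ such that $b^{\eps^*(\rho)}>3$,
\begin{equation}\label{eq_two}
\alpha^I_2(\rho)\ge-\frac12+\frac{\eps^*(\rho)\ln b-\ln3}{\ln b+b\ln4}.
\end{equation}
\end{theorem}

So a prior which allows an exponent above $-\frac12$ in some game allows one in a
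game where the informed player has only two moves. The proof is given in
Subsection~\ref{subsect_two}.

\section{The error term: upper bounds}\label{sect_upper}

In this section we prove Theorem~\ref{th_upper}. We may assume that
$\|A\|_\infty\le1$. After duplicating actions, we may also assume that the finite
action set has exactly $m$ elements.

Since the value exists, it suffices to fix a strategy of Player~1 and to construct
a reply stage by stage. Let $\F_n$ be generated by the first $n$ pairs of actions,
and let $\mu_n$ be the conditional law of $k$ given $\F_n$. Then $(\mu_n)$ is a
martingale starting at $\rho$. Denote by $y_n\in\Delta(J)$ the mixed action of
Player~2 at stage $n$.

Given $\F_{n-1}$, the action $j_n$ is independent of $(k,i_n)$. Thus the
conditional law of $(i_n,\mu_n)$ does not depend on the choice of $y_n$, and the
conditional expected payoff at stage $n$ equals
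\begin{equation}\label{eq_stage}
\E\big(A^{\mu_n}(i_n,y_n)\mid\F_{n-1}\big).
\end{equation}
We also have
\begin{equation}\label{eq_jensen}
\E u(\mu_n)\le\cav[u](\rho).
\end{equation}
Indeed, $\mu_n$ takes countably many values and $u$ is bounded, so merging all but
finitely many of the values changes the left-hand side arbitrarily little.

\subsection{Finitely many actions of Player 2}

\begin{proof}[Proof of~\eqref{eq_upper_J}]
For $y\in\Delta(J)$ put
\[
h_n(y)=\sup_{i\in I}A^{\mu_n}(i,y),\qquad \bar h_n(y)=\E\big(h_n(y)\mid\F_{n-1}\big).
\]
These functions are convex and continuous, with values in $[-1,1]$. We have
$\min h_n=u(\mu_n)$, and $\bar h_n\ge h_{n-1}$ by the martingale property. Let
Player~2 choose a minimizer of $\bar h_n$ as $y_n$. Then~\eqref{eq_stage} is at most
$u(\mu_{n-1})+d_n$, where
\[
d_n=\min\bar h_n-\min h_{n-1}\in[0,2].
\]

Let $y^*$ minimize $h_{n-1}$, and let $\nu$ be the uniform distribution on
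$\Delta(J)$. For $t\in[0,1]$ the set $(1-t)y^*+t\Delta(J)$ has $\nu$-measure
$t^{m-1}$. On this set $h_{n-1}\le\min h_{n-1}+2t$ by convexity, and so
$\bar h_n-h_{n-1}\ge d_n-2t$. Consequently,
\[
\int(\bar h_n-h_{n-1})\,d\nu\ge\int_0^{d_n}\Big(\frac{d_n-s}2\Big)^{m-1}ds
=\frac2m\Big(\frac{d_n}2\Big)^m.
\]
The expectations of the left-hand sides add up to $\E\int(h_N-h_0)\,d\nu\le2$. Thus
$\sum_n\E(d_n/2)^m\le m$, and H\"older's inequality gives
\[
\frac1N\sum_{n=1}^N\E d_n\le2\Big(\frac mN\Big)^{\frac1m}\le3N^{-\frac1m}.
\]
It remains to apply~\eqref{eq_jensen}.
\end{proof}

\subsection{Finitely many actions of Player 1}

\begin{lemma}\label{lm_quadratic}
Suppose that $I$ is finite and that all the $y_n$ lie in the convex hull of a fixed
finite set $Y\subset\Delta(J)$. Then
\[
\frac1N\sum_{n=1}^N\E\big(A^{\mu_n}(i_n,y_n)-A^{\mu_{n-1}}(i_n,y_n)\big)
\le\sqrt{\frac{\#I\,\#Y}N}.
\]
\end{lemma}

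\begin{proof}
For $i\in I$ and $y\in Y$ the martingale $M_n^{i,y}=A^{\mu_n}(i,y)$ takes values in
$[-1,1]$. Hence $\sum_n\E(M_n^{i,y}-M_{n-1}^{i,y})^2\le1$. The square of the $n$th
difference in the statement is at most $\sum_{i,y}(M_n^{i,y}-M_{n-1}^{i,y})^2$. The
Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{remark}\label{rem_both}
If $J$ is finite too, take $Y=J$ and let $y_n$ be optimal in the non-revealing game
at $\mu_{n-1}$. The lemma and~\eqref{eq_jensen} give
$\err[\Gamma_N(\rho)]\le\sqrt{\#I\,\#J/N}$, a bound of the kind announced
in~\cite{Neyman}. So for $\eps^*(\rho)>0$ one cannot restrict both players at once
in~\eqref{eq_new}.
\end{remark}

\begin{proof}[Proof of~\eqref{eq_upper_I}]
Let $\rho'$ be $\rho$ conditioned on a finite set of probability $1-\zeta$. Then
$\val[\Gamma_N(\rho)]\le\val[\Gamma_N(\rho')]+2\zeta$, and
$\cav[u](\rho)\ge\cav[u](\rho')-2\zeta$ by concavity. So we may assume that $K$ is
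finite and $\rho$ has full support. Then there is a linear function $\ell\ge u$ on
$\Delta(K)$ with $\ell(\rho)=\cav[u](\rho)$.

Fix $\zeta>0$. For all $x\in\Delta(I)$ and $q\in\Delta(K)$ we have
$\inf_yA^q(x,y)\le\ell(q)$. By the minimax theorem, for each $x$ there is
$y(x)\in\Delta(J)$ such that
\[
A^q(x,y(x))\le\ell(q)+\zeta\qquad\text{for all }q\in\Delta(K).
\]

Put $\eta=12N^{-1/(m+1)}$. If $\eta>2$, there is nothing to prove. Otherwise let $X$
be a maximal $\eta$-separated subset of $\Delta(I)$ in the norm $\|\cdot\|_1$.
Comparing volumes in dimension $m-1$, we get
$\#X\le(1+4/\eta)^{m-1}\le(6/\eta)^{m-1}$.

At stage $n$ Player~2 computes the conditional law $x_n$ of $i_n$ given $\F_{n-1}$,
finds a nearest point $\hat x_n\in X$, and plays $y_n=y(\hat x_n)$. Then
\[
\E A^{\mu_{n-1}}(i_n,y_n)=\E A^{\mu_{n-1}}(x_n,y(\hat x_n))
\le\ell(\rho)+\zeta+\eta.
\]
By~\eqref{eq_stage} and Lemma~\ref{lm_quadratic}, the error term is at most
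\[
\zeta+\eta+\sqrt{m(6/\eta)^{m-1}/N}
=\zeta+\big(12+\sqrt{m2^{1-m}}\,\big)N^{-\frac1{m+1}}.
\]
Since $m2^{1-m}\le1$ and $\zeta$ is arbitrary, \eqref{eq_upper_I} follows.
\end{proof}

\section{Random monotone fields}\label{sect_fields}

A map $F$ from a subset of $\R^D$ to $\R^D$ is called monotone if
\[
\la F(p)-F(p'),p-p'\ra\ge0
\]
for all $p,p'$ in its domain. In the games of Theorem~\ref{th_main} each state will
determine such a map. Monotonicity will make all the non-revealing games fair.
Player~1 will earn by following a random path along which the field has zero mean
given the past, but is negatively correlated with the current point.

\subsection{A long path in a fixed dimension}
Fix an integer $b\ge5$ and put
\[
\Lambda=\lceil b\ln b\rceil,\qquad D=b\Lambda+1,\qquad
r=\sqrt{1-4/b},\qquad R=\frac1{1-r}.
\]
The simplex $S=\{x\in\R^D\mid x\ge0,\ \|x\|_1\le R\}$ has $b\Lambda+2$ vertices.

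\begin{proposition}\label{prop_path}
Let $L\in\N$ and $N=2^L$. There are a set $\Omega_L$ with $\#\Omega_L\le(2b)^N$,
endowed with the uniform distribution, and random vectors $x_1,\dots,x_N\in S$ and
$w_1,\dots,w_N\in[-R,R]^D$ on it such that:
\begin{enumerate}
\item[(a)] the points $x_n$ are always distinct, and the map $x_n\mapsto w_n$ is
always monotone;
\item[(b)] $\E w_n=0$, and $w_n$ is independent of $(x_1,\dots,x_{n-1})$;
\item[(c)] $\E\la w_n,x_n\ra=-r^{2L}/8$.
\end{enumerate}
\end{proposition}

\begin{proof}
Denote the standard basis vectors of $\R^D$ by $e_0$ and $e_{l,a}$, where $l$ is a
residue modulo $\Lambda$ and $a\in\{1,\dots,b\}$. Put
$\bar e_l=\frac1b\sum_ae_{l,a}$. We identify $1,\dots,N$ with the words
$s\in\{0,1\}^L$ in lexicographic order.

To every binary word $v$ of length less than $L$ attach a uniform label
$a(v)\in\{1,\dots,b\}$. To every $s\in\{0,1\}^L$ attach a uniform bit
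$\theta_s\in\{0,1\}$. All these variables are independent, and $\Omega_L$ is the set
of their joint values. Write $e_l(s)=e_{l,a(s_1\dots s_{l-1})}$ and
$\varkappa=r^{2L}/2$. Define
\begin{align*}
x_s&=\theta_se_0+\sum_{l:\ s_l=1}r^le_l(s),\\
w_s&=-\varkappa\Big(\theta_s-\frac12\Big)e_0
-\sum_{l:\ s_l=0}r^l\big(e_l(s)-\bar e_l\big).
\end{align*}
Clearly $x_s\in S$, $w_s\in[-R,R]^D$, and $\E w_s=0$.

The label $a(v)$ enters $w_s$ only if $s$ begins with $v0$. It enters $x_t$ only if
$t$ begins with $v1$. If both happen, then $t>s$. This proves~(b). It also shows
that the sum in the definition of $w_s$ is independent of $x_s$. Hence
\[
\E\la w_s,x_s\ra=-\varkappa\,\E\big((\theta_s-\tfrac12)\theta_s\big)=-\varkappa/4,
\]
which is~(c).

To prove~(a), take $s<t$, and let $j$ be the first position where they differ. Then
$s_j=0$ and $t_j=1$. The terms with $l<j$ cancel, so
\[
x_t-x_s=(\theta_t-\theta_s)e_0+\sum_{l=j}^Lr^lX_l,\qquad
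w_t-w_s=-\varkappa(\theta_t-\theta_s)e_0+\sum_{l=j}^Lr^lW_l,
\]
where
\begin{align*}
X_l&=t_le_l(t)-s_le_l(s),\\
W_l&=(1-s_l)\big(e_l(s)-\bar e_l\big)-(1-t_l)\big(e_l(t)-\bar e_l\big).
\end{align*}

Consider first the products with equal indices. Since $e_j(s)=e_j(t)$, we have
$\la W_j,X_j\ra=1-1/b$. If $l>j$ and $s_l=t_l$, then one of $W_l$ and $X_l$ vanishes.
If $l>j$ and $s_l\ne t_l$, then
\[
\la W_l,X_l\ra=\la e_l(s),e_l(t)\ra-1/b\ge-1/b.
\]
Thus a coincidence of two labels at the same level can only help.

For $l\ne l'$ the product $\la W_l,X_{l'}\ra$ vanishes unless $l\equiv l'$ modulo
$\Lambda$. In that case it is at least $-2$, because $\|W_l\|_\infty\le1$ and
$\|X_{l'}\|_1\le2$. Summing the geometric series, we obtain
\[
\Big\la\sum_{l\ge j}r^lW_l,\ \sum_{l\ge j}r^lX_l\Big\ra
\ge r^{2j}-\frac{r^{2j}}{1-r^2}\Big(\frac1b+\frac{4r^\Lambda}{1-r^\Lambda}\Big).
\]
Now $r^\Lambda\le e^{-2\Lambda/b}\le b^{-2}$, and $4/(b^2-1)\le1/b$ for $b\ge5$.
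Since $1-r^2=4/b$, the right-hand side is at least $r^{2j}/2\ge\varkappa$. In
particular, $x_s\ne x_t$. The coordinate $e_0$ contributes at least $-\varkappa$ to
$\la w_t-w_s,x_t-x_s\ra$, and (a) follows.
\end{proof}

\subsection{Monotone fields and fair games}
Fix a countable dense set $P\subset S$ containing all possible values of the points
$x_n$, for all $L$. Let $\mathcal M$ be the set of monotone maps
$F\colon P\to[-R,R]^D$. It is closed under countable convex combinations.

The next two lemmas are classical facts on monotone maps; see H.~Debrunner and
P.~Flor~\cite{DF} and G.~Minty~\cite{Minty}. We include the proofs, which rest on one
inequality. Let $F$ be bounded and monotone on a subset of $P$, let $\lambda$ be a
distribution on this subset, and put $\bar p=\sum_p\lambda_pp$ and
$\bar F=\sum_p\lambda_pF(p)$. Then
\begin{equation}\label{eq_cov}
\sum_p\lambda_p\la F(p)-\bar F,p-\bar p\ra
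=\frac12\sum_{p,p'}\lambda_p\lambda_{p'}\la F(p)-F(p'),p-p'\ra\ge0.
\end{equation}

\begin{lemma}\label{lm_extension}
Every monotone map $F$ from a nonempty finite set $P'\subset P$ to $[-R,R]^D$
extends to an element of $\mathcal M$.
\end{lemma}

\begin{proof}
By induction it is enough to add one point $p_0$. For $w\in[-R,R]^D$ and
$\lambda\in\Delta(P')$ put
\[
G(w,\lambda)=\sum_{p\in P'}\lambda_p\la F(p)-w,p-p_0\ra.
\]
By~\eqref{eq_cov}, $G(\bar F,\lambda)\ge0$ for each $\lambda$. The minimax theorem
gives one $w$ with $G(w,\lambda)\ge0$ for all $\lambda$. Put $F(p_0)=w$.
\end{proof}

\begin{lemma}\label{lm_fair}
Let $F\in\mathcal M$. Consider the one-shot game in which the maximizer chooses a
vertex $v$ of $S$, the minimizer chooses $p\in P$, and the payoff is
$\la F(p),p-v\ra$. Its value is zero.
\end{lemma}

\begin{proof}
The value exists by the minimax theorem. A mixed action of the maximizer matters
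only through its barycenter, which can be any point of $S$. Against a barycenter
$x$, the minimizer makes the payoff arbitrarily close to zero by taking $p$ close
to $x$. Against $\lambda\in\Delta(P)$, the barycenter $\bar p$ gives the maximizer a
nonnegative payoff by~\eqref{eq_cov}.
\end{proof}

\section{Slow decrease of the error term}\label{sect_anomalous}

Here we prove Theorems~\ref{th_main} and~\ref{th_two}. In both cases we construct a
sequence of games with finite sets of states and common action sets. The following
lemma assembles them into one game with the given prior.

\subsection{Placing finite games in the tail of the prior}
Fix $I$ and $J$, one of them finite. Call a uniformly bounded set $\B$ of functions
$I\times J\to\R$ \emph{fair} if $0\in\B$, each element of $\B$ has value zero as a
one-shot game, and each countable convex combination of elements of $\B$ has value
at most zero.

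\begin{lemma}\label{lm_tail}
Let $\B$ be fair, and let $\lambda>1$ and $C>0$. Suppose that for each $L\in\N$ we
have a finite family $(B_\omega)_{\omega\in\Omega_L}$ in $\B$ with
$\ln\#\Omega_L\le C\lambda^L$. Suppose that Player~1 guarantees $\delta_L$ in the
$N_L$-stage game with these payoffs and the uniform prior on $\Omega_L$.

Then for every $\rho\in\Delta(K)$ and $0\le\eps<\eps^*(\rho)$ there is a game
$\Gamma=(K,I,J,A)$ such that
\[
\err[\Gamma_{N_L}(\rho)]\ge\lambda^{-(\frac12-\eps)L}\,\delta_L
\qquad\text{for infinitely many }L.
\]
\end{lemma}

\begin{proof}
Put $\beta=\frac12-\eps$, and let $f(t)$ be the total mass of the states with
$\rho(\{k\})<e^{-t}$. The function $t^\beta f(t)$ is unbounded on $[1,\infty)$.
Indeed, otherwise $\ln(1/\rho(\{k\}))$ would have finite $\rho$-moments of all orders
below $\beta$, which would give $\eps^*(\rho)\le\eps$. Since $f$ is nonincreasing,
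$t^\beta f(t)$ is also unbounded along every increasing geometric progression.

Put $q_L=\lambda^{-\beta L}/\#\Omega_L$. Then $\ln(1/q_L)\le C'\lambda^L$ for some
$C'$. Hence, for infinitely many $L$, the states of mass less than $q_L$ have total
mass greater than $2\lambda^{-\beta L}=2q_L\#\Omega_L$. For such $L$, collect these
states one at a time, skipping those of mass zero, to form disjoint finite sets
$K_{L,\omega}$, $\omega\in\Omega_L$, with
\[
q_L\le\rho(K_{L,\omega})<2q_L.
\]
Each $L$ uses finitely many states, and $q_L\to0$. After passing to a subsequence of
$L$, all the sets $K_{L,\omega}$ are therefore disjoint.

Put $A^k=B_\omega$ for $k\in K_{L,\omega}$, and $A^k=0$ for all other states. Since
$\B$ is fair, $u\le0$, and so $\cav[u](\rho)\le0$.

Fix $L$ in the subsequence. If $k\in K_{L,\omega}$, let Player~1 privately declare
himself active with probability $q_L/\rho(K_{L,\omega})$. In all other cases he is
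passive. He is active with probability $\lambda^{-\beta L}$, and given this event
$\omega$ is uniform on $\Omega_L$. When active, he uses the strategy that guarantees
$\delta_L$. When passive, he draws his actions independently from a $\zeta$-optimal
mixed action for $A^k$, which guarantees $-\zeta$. As $\zeta>0$ is arbitrary,
$\val[\Gamma_{N_L}(\rho)]\ge\lambda^{-\beta L}\delta_L$.
\end{proof}

\subsection{Two games built from one field}

\begin{proposition}\label{prop_games}
Let $b\ge5$ be an integer, let $m\ge b\lceil b\ln b\rceil+2$, and let
$\eps^*(\rho)>0$. Then both $\alpha^I_m(\rho)$ and $\alpha^J_m(\rho)$ are at least
\[
-\frac12+\eps^*(\rho)-\log_2\frac b{b-4}.
\]
\end{proposition}

\begin{proof}
We keep the notation of Section~\ref{sect_fields}. Let $V$ be the set of vertices of
$S$, so that $\#V\le m$. By Proposition~\ref{prop_path}(a) and
Lemma~\ref{lm_extension}, for every $\omega\in\Omega_L$ there is
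$F_\omega\in\mathcal M$ with $F_\omega(x_n)=w_n$ for all $n\le2^L$.

\emph{Finite $J$.} Take $I=P$ and $J=V$. The payoffs
\[
(p,v)\mapsto\la F(p),v-p\ra,\qquad F\in\mathcal M,
\]
form a fair set by Lemma~\ref{lm_fair}, with the players exchanged. In state
$\omega$ we use the field $F_\omega$. Let Player~1 play $x_n$ at stage $n$. The action
$v_n$ of Player~2 is a function of $x_1,\dots,x_{n-1}$ and of his own randomization.
By Proposition~\ref{prop_path}(b), $\E\la w_n,v_n\ra=0$. So by part~(c) the expected
payoff at stage $n$ is
\[
\E\la w_n,v_n-x_n\ra=r^{2L}/8.
\]

\emph{Finite $I$.} Take $I=V$ and $J=P$. The payoffs
\[
(v,p)\mapsto\la F(p),p-v\ra,\qquad F\in\mathcal M,
\]
also form a fair set. At stage $n$ let Player~1 use fresh randomization to draw a
vertex $v_n$ with mean $x_n$. The action $p_n$ of Player~2 is a function of
$x_1,\dots,x_{n-1}$ and of randomizations independent of $\omega$. Hence again
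$\E\la w_n,p_n\ra=0$. Averaging over $v_n$ and then using the monotonicity of
$F_\omega$, we get
\[
\E\la F_\omega(p_n),p_n-v_n\ra=\E\la F_\omega(p_n),p_n-x_n\ra
\ge\E\la w_n,p_n-x_n\ra=r^{2L}/8.
\]

In both cases Lemma~\ref{lm_tail} applies with $\lambda=2$, $N_L=2^L$, and
\[
\delta_L=\tfrac18r^{2L}=\tfrac18N_L^{-\gamma},
\qquad\gamma=\log_2\frac b{b-4}.
\]
For every $\eps\in[0,\eps^*(\rho))$ it gives a game with
$\alpha(\Gamma,\rho)\ge-\frac12+\eps-\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_main}]
Put $y=\sqrt{m/\ln m}$. If $y<18$ or $\eps^*(\rho)=0$, the left-hand side
of~\eqref{eq_main} is below $-\frac12$, and Zamir's example suffices. Otherwise take
$b=\lfloor y\rfloor$. Then $18\le b\le\sqrt m$, and
\[
b\lceil b\ln b\rceil+2\le b^2\ln b+b+2\le\frac m2+\sqrt m+2\le m.
\]
So Proposition~\ref{prop_games} applies. Finally,
\[
\log_2\frac b{b-4}\le\frac6{b-4}\le\frac6{y-5}\le\frac9y.\qedhere
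\]
\end{proof}

\subsection{The informed player with two actions}\label{subsect_two}
Mixed actions of Player~1 now form a segment. We construct a scalar field, no longer
monotone, whose conditional mean always points towards the current mixed action.

\begin{proposition}\label{prop_search}
Let $b\ge2$ and $L\ge0$ be integers, and put
\[
T=b^L,\qquad\eta=\tfrac14(2^b-1)^{-L},\qquad a=2^{-b}3^{-L}.
\]
There is a sequence of $2T-1$ independent uniform signs with a distinguished
subsequence $\theta_1,\dots,\theta_T$, where $\theta_T$ is the last sign of the whole
sequence, and there are points $x_1,\dots,x_T\in[0,1)$ and a function
$c\colon[0,1)\to[-\frac32,\frac32]$, determined by the signs, such that:
\begin{enumerate}
\item[(a)] $x_t-\eta\theta_t$ is a function of the signs preceding $\theta_t$;
\item[(b)] if $\HH_t$ is generated by the signs up to and including $\theta_t$, then
\[
\E\big(c(p)\mid\HH_t\big)\,(x_t-p)\ge a\,|x_t-p|\qquad\text{for all }p\in[0,1).
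\]
\end{enumerate}
\end{proposition}

\begin{proof}
We use induction on $L$, with the convention $\sign0=0$. For $L=0$ take
$x_1=\frac12+\frac14\theta_1$ and $c(p)=\sign(x_1-p)$.

Let $L\ge1$. Take $b$ independent copies $\big((x^j_t)_t,c^j\big)$, $j=1,\dots,b$, of
the construction for $L-1$. List their signs one copy after another, and insert a
new sign $\xi_j$ between copies $j$ and $j+1$. This gives $2T-1$ signs. The
distinguished signs are those of the copies.

Divide $[0,1)$ into $2^b-1$ equal half-open cells $C_z$, numbered from left to right
by the integers $z$ with $|z|<2^{b-1}$. Let $\phi_z$ be the increasing affine map of
$[0,1)$ onto $C_z$. Run a binary search:
\[
z_1=0,\qquad z_{j+1}=z_j+2^{b-1-j}\xi_j\quad(1\le j<b).
\]
Then $|z_j|<2^{b-1}$ for all $j$, and
\begin{equation}\label{eq_search}
\sign(z_{j'}-z_j)=\xi_j\qquad\text{for }j'>j.
\end{equation}
In particular, the $z_j$ are distinct. The new points are the $\phi_{z_j}(x_t^j)$,
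listed copy after copy, so (a) holds. For $p\in C_z$ put
\begin{equation}\label{eq_c}
c(p)=\sign(z_b-z)+\frac13\sum_{j=1}^b\one_{\{z_j=z\}}\,c^j\big(\phi_z^{-1}(p)\big).
\end{equation}
The second term is at most $\frac12$ in absolute value. Hence $|c|\le\frac32$.

To check (b), suppose that the index $t$ belongs to copy $j$, and condition on
$\HH_t$. Then $z_1,\dots,z_j$ are known and $x_t\in C_{z_j}$. The variable $U=z_b-z_j$
is symmetric and independent of $\HH_t$. Let $p\in C_z$. There are three cases.

If $z=z_j$, the first term of~\eqref{eq_c} has mean zero, and only copy $j$
contributes to the second. So (b) follows from the induction hypothesis.

If $z=z_i$ with $i<j$, the first term equals $\xi_i=\sign(x_t-p)$
by~\eqref{eq_search}. So (b) holds even with $\frac12$ in place of $a$.

In the remaining case assume that $d=z_j-z>0$; the case $d<0$ is symmetric. The
first term of~\eqref{eq_c} has mean
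\[
\pi=\P(U>-d)-\P(U<-d)=\P(-d<U\le d).
\]
We have $\pi\ge2^{1-b}$, since $U=0$ if $j=b$, and $\P(U=1)=2^{j-b}$ if $j<b$. The
second term vanishes unless the search later visits $z$. A visit at the last step
means that $U=-d$. After a visit at a step $i$ with $j<i<b$, we have $\xi_i=1$ with
probability $\frac12$, and then $z<z_b<z_j$ by~\eqref{eq_search}. So the probability
of a visit is at most
\[
\P(U=-d)+2\P(-d<U<0)=\P(U=d)+\P(0<|U|<d)\le\pi.
\]
Therefore $\E(c(p)\mid\HH_t)\ge\pi/2\ge2^{-b}\ge a$. Since $x_t>p$, this is (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_two}]
The equality $\alpha_2^J(\rho)=-\frac12$ follows from~\eqref{eq_upper_J} and Zamir's
example. If $\eps^*(\rho)=0$, then $\alpha^I_2(\rho)=-\frac12$ by Theorem~\ref{th_S}
and the same example. It remains to prove~\eqref{eq_two}.

Take $I=\{-1,2\}$ and $J=\mathbb Q\cap[-1,2]$. Let $\B$ consist of the payoffs
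\[
(i,p)\mapsto c(p)(i-p)
\]
such that $|c|\le\frac32$ and, for some $x\in[0,1]$, $c(p)(x-p)\ge0$ for all $p\in J$.
This set is fair. Indeed, the mixed action with mean $x$ guarantees zero to
Player~1. In any convex combination, Player~2 can answer a mixed action by a point
$p$ arbitrarily close to its mean.

Let $\Omega_L$ be the set of sign sequences from Proposition~\ref{prop_search}, so that
$\ln\#\Omega_L\le2b^L$. Extend $c$ by $1$ for $p<0$ and by $-1$ for $p\ge1$. Then (b)
holds for all $p\in J$. Taking $t=T$ in (b), we see that each sign sequence defines an
element of $\B$.

Put $M=(4\eta)^{-2}=(2^b-1)^{2L}$ and $N_L=TM$. Player~1 divides the stages into $T$
blocks of length $M$. In block $t$ he draws his actions independently with mean
$x_t$; that is, he plays $2$ with probability $(1+x_t)/3$.

Let $p_n$ be the action of Player~2 at a stage $n$ of block $t$. Given all the signs,
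$i_n$ is independent of $p_n$, and the law of $p_n$ depends only on $x_1,\dots,x_t$.
These points are $\HH_t$-measurable. So (b) gives
\begin{equation}\label{eq_gain}
\E\,c(p_n)(i_n-p_n)=\E\,c(p_n)(x_t-p_n)\ge a\,\E|x_t-p_n|.
\end{equation}

Now fix the signs preceding $\theta_t$. By (a), the point $x_t$ takes two equally
likely values $x^\pm$ at distance $2\eta$. Let $Q^\pm$ be the corresponding laws of
$p_n$. The two laws of $(i_1,\dots,i_{n-1})$ differ only in fewer than $M$ independent
Bernoulli trials, whose parameters lie in $[\frac13,\frac23]$ and differ by $2\eta/3$.
The Kullback--Leibler divergence per trial is at most the $\chi^2$-divergence, and
hence at most $(2\eta/3)^2/(2/9)=2\eta^2$. By Pinsker's inequality,
\[
\tfrac12\|Q^+-Q^-\|_1\le\sqrt{M\eta^2}=\tfrac14.
\]
Since $|x^+-p|+|x^--p|\ge2\eta$ for every $p$, the conditional mean of $|x_t-p_n|$ is
at least
\[
\eta\sum_{p\in J}\min\{Q^+(p),Q^-(p)\}\ge\tfrac34\eta.
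\]
By~\eqref{eq_gain}, Player~1 guarantees
\[
\delta_L=\tfrac34a\eta=\tfrac3{16}\,2^{-b}\,3^{-L}\sqrt{b^L/N_L}.
\]

Choose $\eps<\eps^*(\rho)$ with $b^\eps>3$, and apply Lemma~\ref{lm_tail} with
$\lambda=b$. We get a game with $\#I=2$ such that
\[
\err[\Gamma_{N_L}(\rho)]\ge\tfrac3{16}\,2^{-b}\,(b^\eps/3)^L\,N_L^{-1/2}
\]
for infinitely many $L$. Since $N_L\to\infty$ and $N_L\le(b4^b)^L$, letting
$\eps\to\eps^*(\rho)$ proves~\eqref{eq_two}.
\end{proof}

\section{Concluding remarks}\label{sect_conclusion}

We have found the limits of $\alpha^I_m(\rho)$ and $\alpha^J_m(\rho)$ as $m\to\infty$.
When $\eps^*(\rho)>0$, we have not found their values for a fixed $m$, except for
$\alpha^J_2$. The largest loss of exponent over all priors lies between $1/(m+1)$ and
$9\sqrt{(\ln m)/m}$, and its true order remains open. We also do not know whether the
suprema over $m$ in~\eqref{eq_new} can be attained when $0<\eps^*(\rho)<\frac12$.

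Another question is the least number of actions of Player~2 that allows an exponent
above $-\frac12$ for some prior. By Theorem~\ref{th_two} it is at least $3$.
Proposition~\ref{prop_games} with $b=14$ and $\eps^*(\rho)=\frac12$ shows that it is at
most $520$.

\begin{thebibliography}{99}

\bibitem{AM} Aumann R, Maschler M (1995)
Repeated games with incomplete information. MIT Press, Cambridge

\bibitem{DDFG} Dagan Y, Daskalakis C, Fishelson M, Golowich N (2024)
From external to swap regret 2.0: an efficient reduction for large action spaces.
Proc 56th ACM Symposium on Theory of Computing

\bibitem{DDFGKO} Dagan Y, Daskalakis C, Fishelson M, Golowich N, Kleinberg R,
Okoroafor P (2025)
Breaking the $T^{2/3}$ barrier for sequential calibration.
Proc 57th ACM Symposium on Theory of Computing

\bibitem{DF} Debrunner H, Flor P (1964)
Ein Erweiterungssatz f\"ur monotone Mengen. Arch Math 15:445--447

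\bibitem{FGMS} Fishelson M, Golowich N, Mohri M, Schneider J (2025)
High-dimensional calibration from swap regret. arXiv preprint

\bibitem{FV} Foster D, Vohra R (1998)
Asymptotic calibration. Biometrika 85:379--390

\bibitem{Gensbittel} Gensbittel F (2015)
Extensions of the Cav$(u)$ theorem for repeated games with incomplete information
on one side. Math Oper Res 40:80--104

\bibitem{Kneser} Kneser H (1952)
Sur un th\'eor\`eme fondamental de la th\'eorie des jeux.
C R Acad Sci Paris 234:2418--2420

\bibitem{Minty} Minty G (1962)
Monotone (nonlinear) operators in Hilbert space. Duke Math J 29:341--346

\bibitem{Neyman} Neyman A (2013)
The maximal variation of martingales of probabilities and repeated games with
incomplete information. J Theor Probab 26:557--567. arXiv:1208.3164

\bibitem{Peng} Peng B (2025)
High dimensional online calibration in polynomial time. arXiv preprint

\bibitem{PR} Peng B, Rubinstein A (2024)
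Fast swap regret minimization and applications to approximate correlated
equilibria. Proc 56th ACM Symposium on Theory of Computing

\bibitem{Perchet} Perchet V (2009)
Calibration and internal no-regret with random signals.
Proc 20th International Conference on Algorithmic Learning Theory

\bibitem{QV} Qiao M, Valiant G (2021)
Stronger calibration lower bounds via sidestepping.
Proc 53rd ACM Symposium on Theory of Computing

\bibitem{S} Sandomirskiy F (2014)
Repeated games of incomplete information with large sets of states.
Int J Game Theory 43:767--789. arXiv:1205.6791

\bibitem{Zamir} Zamir S (1971)
On the relation between finitely and infinitely repeated games with incomplete
information. Int J Game Theory 1:179--198

\end{thebibliography}
\end{document}
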